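\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathcal G}
\newcommand{\W}{\mathcal W}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\FI}{\mathrm{FI}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\CLS}{C_{\mathrm{LS}}}
\newcommand{\CT}{C_{\mathrm{T}}}
\renewcommand{\d}{\mathrm d}
\renewcommand{\P}{\mathcal P}

\title{Hypercontractive Sweeps: Systematic Scan Gibbs Sampling without Log-Concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

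\begin{abstract}
The systematic scan Gibbs sampler updates $n$ blocks of variables in a fixed order. For smooth targets that satisfy a functional inequality but are not log-concave, published bounds on the number of sweeps grow polynomially with the dimension. We prove that a sweep contracts the relative entropy at a rate of order $1/\log^2 n$ if the target satisfies a log-Sobolev inequality and its full conditionals satisfy Talagrand's inequality. The sweep is even hypercontractive, so that all R\'enyi divergences of finite order $r>1$ contract, and the estimate is stable under errors in the conditionals. The rate is optimal. Without an assumption on the conditionals there is no uniform rate, already in dimension three. For a relaxed scan this assumption is unnecessary, and we determine its contraction rate for each smooth target up to a universal factor.
\end{abstract}

\section{Introduction}
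A standard way to sample from a density $\pi=e^{-V}$ on $\R^d$ is to split the variables into $n$ blocks and to redraw one block at a time from its conditional law \cite{GG}. If $P_k$ denotes the update of block $k$, implementations commonly iterate the systematic scan
$$P=P_1P_2\cdots P_n .$$
Most of the theory concerns the random scan $\frac1n\sum_kP_k$ instead. The two were conjectured to be equally fast up to logarithmic factors for natural classes of targets \cite{Dia}, although this fails for general targets \cite{He}.

For smooth and strongly log-concave $\pi$, the paper \cite{ALZ} shows that $n$ random updates contract the Kullback--Leibler (KL) divergence by a dimension-free factor. Such entropy estimates matter because an explicit initialization typically has KL divergence of order $d$. Entropy contraction turns this into a factor $\log d$ in the mixing time, while a spectral gap turns it into a factor $d$.

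The recent work \cite{GDK} points out that it is unclear whether this approach extends to targets that only satisfy a functional inequality. It treats such targets by conductance and obtains a number of sweeps that is polynomial in $d$. This leaves open whether a log-Sobolev inequality makes the systematic scan contract entropy, and at which rate.

We answer this question. Let $\nabla V$ be $L$-Lipschitz, let $\pi$ satisfy a log-Sobolev inequality with constant $\CLS$, and let its full conditionals satisfy Talagrand's inequality with constant $\CT$. We show that
$$\KL(\mu P,\pi)\le(1-\delta)\,\KL(\mu,\pi),\qquad
\delta\ge\frac{1}{260\,L^2\,\CLS\,\CT\,(1+\lceil\log_2n\rceil)^2}.$$
More strongly, if $f$ and $P^*f$ are the densities of $\mu$ and $\mu P$ with respect to $\pi$, then
$$\|P^*f\|_{L^2(\pi)}\le\|f\|_{L^{2/(1+\delta)}(\pi)} .$$
No convexity and no sparsity of the interactions is assumed.

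Two consecutive laws in a sweep agree outside one block, so they can be joined by a coupling that moves only this block. Gluing the optimal couplings of this kind realizes the sweep by a small displacement whenever it dissipates little entropy. We then replace a noisy copy of the initial state by the final state, one block at a time. This compares the sweep with the heat flow, for which the log-Sobolev inequality gives contraction.

\paragraph{Contributions}
\begin{itemize}
\item We compare an arbitrary sequence of block updates with the heat flow, assuming only smoothness of $V$ (Theorem~\ref{thm:heat}).
\item We deduce entropy contraction that tolerates inexact conditionals (Theorem~\ref{thm:kl}) and hypercontractivity (Theorem~\ref{thm:hyp}). Gaussian targets show that the rate cannot be improved (Proposition~\ref{prop:sharp}).
\item We show that no contraction rate of the exact scan can depend on $L$, $\CLS$ and the dimension alone (Proposition~\ref{prop:cycle}).
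\item We prove that a relaxed scan with step size $h\lesssim1/(L\log n)$ has contraction rate between $h/(35\CLS)$ and $5h/\CLS$, without any assumption on the conditionals (Theorem~\ref{thm:relax}).
\end{itemize}

\paragraph{Related work}
Closest to our results is \cite{GDK}. Under an $L^q$-Poincar\'e inequality, and for conditionals that are $\beta$-H\"older in total variation, it bounds the mixing time of the lazy systematic scan from an $\Omega$-warm start by order $d^{2q/\beta}\log\Omega$ sweeps, where $q\ge1\ge\beta$. For log-smooth targets it assumes a uniform Poincar\'e inequality for the conditionals. Our assumptions for the exact scan are the stronger entropic counterparts of the $L^2$-Poincar\'e conditions. In return, the dependence on $d$ becomes polylogarithmic and $\log\Omega$ becomes $\log\log\Omega$.

The systematic scan is well understood for Gaussians \cite{RS} and under Dobrushin's condition \cite{WW}. For spin systems, \cite{BR} studies it through approximate tensorization of entropy. The general comparison with the random scan in \cite{GM} goes through spectral gaps and necessarily loses powers of $n$. Its authors ask whether an entropic comparison can remove the additional factor caused by the initialization; see Remark~\ref{rem:at}.

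Our proof uses several known tools. The use of optimal transport to analyze coordinate methods follows \cite{ALZ,AL}. The conditional Wasserstein distance and its optimal couplings are taken from \cite{CHW}, see also \cite{Gig}. Conditioning on a noisy observation to gain convexity is the idea behind the proximal sampler \cite{LST,CCSW} and localization schemes \cite{CE}. Our dyadic decomposition is the classical one for triangular truncation of matrices \cite{KP}, which is the source of the logarithms in Gauss--Seidel and cyclic coordinate descent \cite{Osw,SH}. Finally, the passage from entropy to norm inequalities is the duality of \cite{CC}.

\section{Background}
Let $\R^d=\R^{d_1}\times\dots\times\R^{d_n}$ with $n\ge2$. We write $x_k$ for the $k$-th block of $x$ and $x_{-k}$ for the remaining blocks, and use $x_{\le k}$, $x_{>k}$ in the same way. Throughout, $\pi=e^{-V}$ belongs to the set $\P_2$ of probability measures with finite second moment, $V\in C^2$, and $\|\nabla^2V\|_{\mathrm{op}}\le L$. We set
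$$\ell=\lceil\log_2n\rceil,\qquad\Lambda=(\ell+1)L,\qquad h=\frac1{10\Lambda},\qquad\frac1\tau=\frac1h-L .$$
The kernel $P_k$ redraws $x_k$ from $\pi(\cdot|x_{-k})$. With $\gamma_h=\mathcal N(0,hI)$ we abbreviate
\begin{align*}
H(\mu)&=\KL(\mu,\pi),\qquad H^h(\mu)=\KL(\mu*\gamma_h,\pi*\gamma_h),\\
H_k(\mu)&=\E_{x\sim\mu}\big[\KL(\mu(\cdot|x_{-k}),\pi(\cdot|x_{-k}))\big].
\end{align*}
We write $\mu\sim_k\nu$ if $\mu$ and $\nu$ have the same marginal in $x_{-k}$. If in addition $H(\mu)<\infty$, the chain rule gives
\begin{equation}\label{eq:chain}
H(\mu)-H(\nu)=H_k(\mu)-H_k(\nu).
\end{equation}
For $\mu\sim_k\nu$ in $\P_2$, the conditional Wasserstein distance is
\begin{equation}\label{eq:cw}
\begin{split}
\W_k^2(\mu,\nu)&=\min\big\{\E|X-X'|^2:\ X\sim\mu,\ X'\sim\nu,\ X_{-k}=X'_{-k}\big\}\\
&=\E_{x\sim\mu}\big[W_2^2(\mu(\cdot|x_{-k}),\nu(\cdot|x_{-k}))\big].
\end{split}
\end{equation}
The second equality and the existence of a minimizer are \cite[Proposition 2 and Corollary 3]{CHW}. Optimal couplings of conditional laws can be chosen measurably \cite[Corollary 5.22]{Vil}.

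Let $\FI(\rho,\nu)=\int|\nabla\log(\d\rho/\d\nu)|^2\d\rho$ be the relative Fisher information. A measure $\nu$ satisfies the log-Sobolev inequality $\mathrm{LSI}(C)$ if $\KL(\rho,\nu)\le\frac C2\FI(\rho,\nu)$ for all probability measures $\rho=f^2\nu$ with $f\in C_c^\infty$. It satisfies Talagrand's inequality $\mathrm T_2(C)$ if $W_2^2(\rho,\nu)\le2C\,\KL(\rho,\nu)$ for all $\rho$. We call $e^{-W}$ $\tau$-strongly log-concave if $W-|\cdot|^2/(2\tau)$ is convex. We need the following known results.
\begin{itemize}
\item[(F1)] Marginals and conditionals of a $\tau$-strongly log-concave measure are $\tau$-strongly log-concave \cite{SW}, and such measures satisfy $\mathrm{LSI}(\tau)$ \cite{BGL}. Moreover, $\mathrm{LSI}(C)$ implies $\mathrm T_2(C)$ \cite{OV} and bounds the covariance matrix by $CI$.
\item[(F2)] If $\pi$ satisfies $\mathrm{LSI}(C)$, then $H^h(\mu)\le H(\mu)/(1+h/C)$ for all $\mu$. This is the forward step in the proof of \cite[Theorem 3]{CCSW}.
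\item[(F3)] If $\nu=e^{-W}\in\P_2$ with $W\in C^2$ and $\nabla^2W\succeq-\lambda I$, then for $\rho,\hat\rho\in\P_2$ with $\d\rho/\d\nu$ locally Lipschitz, the HWI inequality \cite[Corollary 20.13]{Vil} holds:
$$\KL(\rho,\nu)\le\KL(\hat\rho,\nu)+\sqrt{\FI(\rho,\nu)}\,W_2(\rho,\hat\rho)+\tfrac\lambda2W_2^2(\rho,\hat\rho).$$
\end{itemize}
Our results for the exact scan use two assumptions.
\begin{itemize}
\item[(LS)] $\pi$ satisfies $\mathrm{LSI}(\CLS)$.
\item[(T)] Every conditional $\pi(\cdot|x_{-k})$ satisfies $\mathrm T_2(\CT)$.
\end{itemize}
Testing Talagrand's inequality on translates shows that $\CLS,\CT\ge1/L$. Under (LS), every $\mu$ with $H(\mu)<\infty$ lies in $\P_2$ by (F1).

For instance, let $V(x)=\sum_kv(x_k)-\frac12\langle x,Jx\rangle$, where $v$ has bounded second derivative and is a bounded perturbation of a strongly convex function. If $\|J\|_{\mathrm{op}}$ is below a threshold depending only on $v$, both assumptions hold with dimension-free constants by the method of \cite{BB}. This covers double wells with dense random couplings, which are neither log-concave nor in Dobrushin's regime.

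\section{A Cycling Example}
We first show that smoothness and (LS) are not enough. A conditional may have distant modes, and the sampler can then jump between them while losing almost no energy. The construction adapts the cycle that Powell \cite{Pow} found for coordinate minimization.

\begin{proposition}\label{prop:cycle}
There is a constant $K$ with the following property. For every $t\in\mathbb N$ and $\varepsilon>0$ there are a target on $\R^3$ with scalar blocks and $L,\CLS\le K$, and a law $\mu$ with $0<H(\mu)<\infty$, such that
$$H(\mu P^t)\ge(1-\varepsilon)H(\mu).$$
\end{proposition}

\begin{proof}
For $\theta\in[1/2,1)$ consider the quadratic form
$$q(a,b,c)=b^2+2(\theta a+b)^2+2(\theta b+c)^2,$$
which is positive definite uniformly in $\theta$. Put $q_1(x)=q(x_1,x_2,x_3)$, $q_2(x)=q(x_2,x_3,x_1)$ and $q_3(x)=q(x_3,x_1,x_2)$, with indices of forms and coordinates read modulo $3$. With $z_j=(-\theta)^j$ define
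$$p^0=(z_0,z_1,z_2),\quad p^1=(z_3,z_1,z_2),\quad p^2=(z_3,z_4,z_2),\quad p^{j+3}=-\theta^3p^j .$$
Then $q_{j+1}(p^j)=\theta^{2j+2}$. On the line $s\mapsto(s,-\theta,\theta^2)$ we have
\begin{align*}
q_1&=\theta^2+2\theta^2(s-1)^2,\qquad q_2=\theta^4+2(s+\theta^3)^2,\\
q_3&\ge2\theta^2\big((s+\theta^3)^2+(s-1)^2\big)\ge\theta^2 .
\end{align*}
So $\min_iq_i$ has the unique minimizer $p^1$ on this line, with value $q_2(p^1)$. By homogeneity and cyclic symmetry, its unique minimizer on the line through $p^j$ in coordinate direction $j+1$ is $p^{j+1}$, with value $q_{j+2}(p^{j+1})$.

As $\theta\to1$, the lines $\R p^0,\R p^1,\R p^2$ tend to three distinct lines. Fix a smooth even partition of unity $\chi_1,\chi_2,\chi_3$ on the sphere with $\chi_i=1$ near the $i$-th of these lines, and set
$$U(x)=\sum_{i=1}^3\chi_i(x/|x|)\,q_i(x)\ge\min_iq_i(x).$$
For $\theta$ close to $1$ we have $U(p^j)=q_{j+1}(p^j)$ for all $j$. Hence $p^{j+1}$ is also the unique minimizer of $U$ on the coordinate line above. Let $V=\psi U+\mathrm{const}$, where $\psi$ is a fixed smooth function that vanishes near $0$ and equals $1$ outside the unit ball.

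We can write $U(x)=|x|^2g(x/|x|)^2$, where $g$, $1/g$ and the first two derivatives of $g$ are bounded uniformly in $\theta$. So $\nabla^2V$ is uniformly bounded. The map $y\mapsto y/g(y/|y|)$ is uniformly Lipschitz. It pushes the Gaussian density proportional to $e^{-|y|^2}$ to a density proportional to $g^3e^{-U}$. Log-Sobolev inequalities are stable under Lipschitz maps and bounded perturbations \cite{BGL}, so $\CLS$ is uniformly bounded too.

Now fix $\theta$, let $\mu_R$ be uniform on the unit ball around $Rp^0$, and let $X^j$ be the state after $j$ single updates. Given the other coordinates, the updated coordinate of $X^{j+1}/R$ has density proportional to $\exp(-R^2U+O(1))$ along its line. Since $U$ is continuous and grows quadratically, Laplace's principle and induction give $X^j/R\to p^j$ in probability as $R\to\infty$. We have $H(\mu_R)/R^2\to U(p^0)=\theta^2$. For $\beta\in(0,1)$, the variational formula for the entropy gives
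$$H(\mu_RP^t)\ge\beta\,\E\,U(X^{3t})-\log\int e^{\beta U}\d\pi,$$
and the integral is finite. By Fatou's lemma and $\beta\to1$,
$$\liminf_{R\to\infty}\frac{H(\mu_RP^t)}{H(\mu_R)}\ge\frac{U(p^{3t})}{U(p^0)}=\theta^{6t}.$$
It remains to choose $\theta$ close to $1$.
\end{proof}

In this example the mass travels far compared with the entropy that is dissipated. We therefore keep track of the distance travelled.

\section{Comparison with the Heat Flow}
\begin{definition}\label{def:sweep}
A \emph{sweep} is a sequence $\mu_0,\dots,\mu_n\in\P_2$ with $H(\mu_k)<\infty$ and $\mu_{k-1}\sim_k\mu_k$ for all $k$. Its \emph{length} $w$ is given by $w^2=\sum_kw_k^2$ with $w_k=\W_k(\mu_{k-1},\mu_k)$. Its \emph{residual} is $\eta=\sum_k\eta_k$ with
$$\eta_k=\sup\big\{H(\mu_k)-H(\nu)-\Lambda\W_k^2(\mu_k,\nu):\ \nu\in\P_2,\ \nu\sim_k\mu_k\big\}.$$
\end{definition}

The residual measures what a further short move in block $k$ could gain after its update. By \eqref{eq:chain} we have $0\le\eta_k\le H_k(\mu_k)$, so $\eta=0$ for exact Gibbs updates. The next result needs neither (LS) nor (T).

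\begin{theorem}\label{thm:heat}
Every sweep satisfies
$$H(\mu_n)\le H^h(\mu_0)+2\eta+6\Lambda w^2 .$$
\end{theorem}

We first set up the random variables for the proof. Gluing the optimal couplings in \eqref{eq:cw} gives $X^0,\dots,X^n$ with $X^k\sim\mu_k$, where $X^{k-1}$ and $X^k$ differ only in block $k$. With $X=X^0$ and $X'=X^n$ we thus have
\begin{equation}\label{eq:glue}
X^k=(X'_{\le k},X_{>k}),\qquad\E|X'_k-X_k|^2=w_k^2 .
\end{equation}
Let $Y=X+\sqrt h\,N$ with an independent standard Gaussian $N$, and let $\G_k=\sigma(Y,X'_{\le k})$.

The reference law is $\Pi(\d x,\d y)=\pi(\d x)\,\mathcal N(x,hI)(\d y)$. Its conditional given $y$,
$$\pi^y(x)\propto\exp\Big(-V(x)-\frac{|x-y|^2}{2h}\Big),$$
is $\tau$-strongly log-concave. Note that $\pi^y(\d x_{>k}|x_{\le k})$ depends on $y$ only through $y_{>k}$. We define
$$F_k=\E\,\KL\big(\Law(X'_k|\G_{k-1}),\,\pi^Y(\d x_k|X'_{<k})\big),\qquad u_k^2=2\tau F_k,$$
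and set $F=\sum_kF_k$ and $u^2=2\tau F$. Applying the chain rule in both orders, and then convexity of the KL divergence, we get
\begin{equation}\label{eq:F}
\begin{split}
H^h(\mu_0)+F&=\KL(\Law(X',Y),\Pi)\\
&=H(\mu_n)+\E\,\KL\big(\Law(Y|X'),\mathcal N(X',hI)\big)\le H(\mu_n)+\frac{w^2}{2h}.
\end{split}
\end{equation}
In particular all these terms are finite. Finally, let
$$M_j=\int\nabla V(X'_{\le j},x_{>j})\,\pi^Y(\d x_{>j}|X'_{\le j}),\qquad\Xi_j=\nabla V(X^j)-M_j .$$
These vectors in $\R^d$ are square integrable by Lemma~\ref{lem:int} in the appendix, and $\Xi_n=0$. We write $[\Xi_j]_k$ for the $k$-th block of $\Xi_j$ and put
$$s_k^2=\E\,\big|\E\big[[\Xi_k]_k\,\big|\,\G_k\big]\big|^2 .$$
Each $s_k$ involves its own law $\mu_k$ and its own conditioning. The first lemma shows that they can still be bounded together at the cost of a single logarithm.

\begin{lemma}\label{lem:dyadic}
We have $\big(\sum_ks_k^2\big)^{1/2}\le\ell L(u+w)$.
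\end{lemma}

\begin{proof}
Fix $a<b$. Given $\G_a$, let $\sigma$ be the law of $x_{>a}$ obtained as follows: draw the blocks $a+1,\dots,b$ from $\Law(X'_{a+1},\dots,X'_b|\G_a)$, and draw the remaining blocks from $\pi^Y$ conditioned on all previous ones. Then $\E[M_b|\G_a]$ and $M_a$ are the integrals of the $L$-Lipschitz map $\nabla V(X'_{\le a},\cdot)$ against $\sigma$ and against $\pi^Y(\cdot|X'_{\le a})$. By (F1) and the chain rule,
$$\E\big|\E[M_b|\G_a]-M_a\big|^2\le2\tau L^2\,\E\,\KL\big(\sigma,\pi^Y(\cdot|X'_{\le a})\big)=L^2\sum_{a<j\le b}u_j^2 .$$
By \eqref{eq:glue} we also have $\E|\nabla V(X^b)-\nabla V(X^a)|^2\le L^2\sum_{a<j\le b}w_j^2$. Put $\Delta_{(a,b]}=\E[\Xi_a-\Xi_b|\G_a]$ and $\Delta_\emptyset=0$. For every family $\mathcal J$ of disjoint intervals, the inequalities of Jensen and Minkowski give
\begin{equation}\label{eq:disjoint}
\Big(\sum_{J\in\mathcal J}\E|\Delta_J|^2\Big)^{1/2}\le L(u+w).
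\end{equation}

For $0\le i\le\ell$ let $a_i(k)=\min\{n,2^i\lceil k/2^i\rceil\}$, so that $k=a_0(k)\le\dots\le a_\ell(k)=n$. Let $J_i(k)=(a_i(k),a_{i+1}(k)]$. Since $\Xi_n=0$ and $\G_k\subset\G_{a_i(k)}$,
$$\E\big[[\Xi_k]_k\big|\G_k\big]=\sum_{i=0}^{\ell-1}\E\big[[\Delta_{J_i(k)}]_k\big|\G_k\big].$$
For fixed $i$, a nonempty $J_i(k)$ has the form $\big((2m-1)2^i,\min\{n,2m2^i\}\big]$ for an integer $m$. So two such intervals are equal or disjoint. Indices $k$ that share an interval $J$ select different blocks of the same vector $\Delta_J$. Thus \eqref{eq:disjoint} yields
$$\sum_k\E\big|[\Delta_{J_i(k)}]_k\big|^2\le L^2(u+w)^2 .$$
Jensen's inequality and Minkowski's inequality in $i$ finish the proof.
\end{proof}

Next we interpolate between $Y$ and $X'$. Let $\Pi_k$ be the marginal of $\Pi$ in $(x_{\le k},y_{>k})$, and let
$$A_k=\KL\big(\Law(X'_{\le k},Y_{>k}),\Pi_k\big).$$
These numbers are finite by \eqref{eq:F}, and we have $A_0=H^h(\mu_0)$ and $A_n=H(\mu_n)$.

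\begin{lemma}\label{lem:step}
For every $k$ we have $A_k-A_{k-1}\le\eta_k+s_ku_k+(\Lambda+L)u_k^2$.
\end{lemma}

\begin{proof}
Write $Z=(X'_{<k},Y_{>k})$, $\xi=X'_k$ and $U=X_{>k}$. Let $q$ be the density of $x_k$ under $\Pi_k$ given $(x_{<k},y_{>k})=Z$, and let $p=\pi(\cdot|X^k_{-k})$, where $X^k_{-k}=(X'_{<k},U)$. For a square integrable random vector $\zeta$ in $\R^{d_k}$ define
$$a(\zeta)=\E\,\KL(\Law(\zeta|Z),q),\qquad b(\zeta)=\E\,\KL(\Law(\zeta|Z,U),p).$$
With $\varphi=\log(q/p)$, the variable $\varphi(\zeta)$ is integrable by Lemma~\ref{lem:int}. The chain rule therefore gives
\begin{equation}\label{eq:ab}
b(\zeta)=a(\zeta)+I(\zeta;U|Z)+\E\,\varphi(\zeta),
\end{equation}
where $I$ denotes conditional mutual information.

First we construct a competitor for $\xi$. Given $\G_{k-1}$, couple $\xi$ optimally with a vector $\hat\xi$ of law $\pi^Y(\d x_k|X'_{<k})$. By (F1) we have $\E|\hat\xi-\xi|^2\le u_k^2$. The law of $(X'_{<k},\hat\xi,Y_{>k})$ arises from that of $(X'_{<k},Y_{\ge k})$ by a Markov kernel which maps $\Pi_{k-1}$ to $\Pi_k$. By data processing, its KL divergence from $\Pi_k$ is at most $A_{k-1}$. Now draw $\xi^+$ from $\Law(\hat\xi|Z,\xi)$, conditionally independently of $U$ given $(Z,\xi)$. Then $(Z,\xi,\xi^+)$ has the law of $(Z,\xi,\hat\xi)$, and hence
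\begin{equation}\label{eq:plus}
\E|\xi^+-\xi|^2\le u_k^2,\qquad A_k-A_{k-1}\le a(\xi)-a(\xi^+).
\end{equation}
Here we used that the contribution of the marginal of $Z$ cancels. Also $a(\xi^+)\le A_{k-1}<\infty$.

Since $N$ is independent of $X^k$, we have $\Law(\xi|Z,U)=\mu_k(\cdot|X^k_{-k})$. Thus $b(\xi)=H_k(\mu_k)$ is finite, and so is $I(\xi;U|Z)$. Data processing gives $I(\xi^+;U|Z)\le I(\xi;U|Z)$. Subtracting \eqref{eq:ab} for $\xi^+$ from \eqref{eq:ab} for $\xi$, we find
\begin{equation}\label{eq:two}
A_k-A_{k-1}\le\big(b(\xi)-b(\xi^+)\big)+\E[\varphi(\xi^+)-\varphi(\xi)].
\end{equation}

To bound the first term let $\nu=\Law(X'_{<k},\xi^+,U)$. Then $\nu\sim_k\mu_k$ and $\W_k(\mu_k,\nu)\le u_k$. Convexity of the KL divergence gives $b(\xi^+)\ge H_k(\nu)$. By \eqref{eq:chain},
$$b(\xi)-b(\xi^+)\le H(\mu_k)-H(\nu)\le\eta_k+\Lambda u_k^2 .$$

For the second term, note that $\varphi(t)=\log q(t)+V(X'_{<k},t,U)$ up to a summand that does not depend on $t$. The function $q(t)\exp(-|t-Y_k|^2/(2h))$ is proportional to the density of $\pi^Y(\d x_k|X'_{<k})$, which is $\tau$-strongly log-concave. Hence $\log q-\frac L2|\cdot|^2$ is concave, and so is $\varphi-L|\cdot|^2$. Moreover
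$$q(t)\propto\int\exp\Big(-V(X'_{<k},t,x_{>k})-\frac{|x_{>k}-Y_{>k}|^2}{2h}\Big)\d x_{>k}.$$
We may differentiate under the integral, because $e^{-V}$ is bounded (Lemma~\ref{lem:int}) and $\nabla V$ grows at most linearly. This gives $\nabla\log q(\xi)=-[M_k]_k$, that is, $\nabla\varphi(\xi)=[\Xi_k]_k$. Consequently
$$\E[\varphi(\xi^+)-\varphi(\xi)]\le\E\big\langle[\Xi_k]_k,\xi^+-\xi\big\rangle+Lu_k^2 .$$
The vector $\Xi_k$ is a function of $(Z,\xi,U)$. By the conditional independence of $\xi^+$ and $U$, we may replace it in the last expectation by $\E[\Xi_k|Z,\xi]$. Since $\sigma(Z,\xi)\subset\G_k$, the inequalities of Jensen and Cauchy--Schwarz bound this expectation by $s_ku_k$. Inserting both estimates into \eqref{eq:two} proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:heat}]
Let $G=H(\mu_n)-H^h(\mu_0)$. We sum Lemma~\ref{lem:step} over $k$ and apply Cauchy--Schwarz and Lemma~\ref{lem:dyadic}. Using $\ell L=\Lambda-L$ and $uw\le(u^2+w^2)/2$, we obtain
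$$G\le\eta+\ell L(u+w)u+(\Lambda+L)u^2\le\eta+\frac{5\Lambda-L}2u^2+\frac\Lambda2w^2 .$$
Since $F=u^2/(2\tau)=(5\Lambda-L/2)u^2$, the middle term is at most $F/2$. By \eqref{eq:F} we have $F\le G+5\Lambda w^2$. Hence $G\le\eta+G/2+3\Lambda w^2$, which is the assertion.
\end{proof}

\section{Entropy Contraction}
Assumption (T) bounds the length of a sweep by entropies, which excludes the behavior in Proposition~\ref{prop:cycle}. Under (LS) and (T) we define
\begin{equation}\label{eq:delta}
\delta=\frac1{(1+10\Lambda\CLS)(1+24\Lambda\CT)}\ge\frac1{260\,\Lambda^2\,\CLS\,\CT},
\end{equation}
where the inequality uses $\Lambda\CLS\ge2$ and $\Lambda\CT\ge2$.

\begin{theorem}\label{thm:kl}
Assume (LS) and (T). Then every sweep satisfies
$$H(\mu_n)\le(1-\delta)H(\mu_0)+2\sum_{k=1}^nH_k(\mu_k).$$
In particular, $H(\mu P)\le(1-\delta)H(\mu)$ for every $\mu$.
\end{theorem}

\begin{proof}
Let $\varepsilon=\sum_kH_k(\mu_k)$, so that $\eta\le\varepsilon$. By \eqref{eq:cw}, the triangle inequality through $\pi(\cdot|x_{-k})$, and (T),
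$$w_k^2\le4\CT\big(H_k(\mu_{k-1})+H_k(\mu_k)\big).$$
Summing and using \eqref{eq:chain} gives $w^2\le4\CT(H(\mu_0)-H(\mu_n)+2\varepsilon)$. With $B=24\Lambda\CT$, Theorem~\ref{thm:heat} and (F2) yield
$$H(\mu_n)\le\Big(1-\frac1{1+10\Lambda\CLS}\Big)H(\mu_0)+2\varepsilon+B\big(H(\mu_0)-H(\mu_n)+2\varepsilon\big).$$
Adding $BH(\mu_n)$ and dividing by $1+B$ gives the first claim. If $H(\mu)<\infty$, the laws $\mu P_1\cdots P_k$ form a sweep with $\varepsilon=0$, which gives the second.
\end{proof}

The error term also covers learned conditionals, which need not be compatible with any joint law. Their updates increase $H$ by a finite amount by \eqref{eq:chain}, so they form sweeps, and iterating Theorem~\ref{thm:kl} gives the following.

\begin{corollary}
Assume (LS) and (T). Let $\tilde P$ be the scan that draws block $k$ from $\tilde\pi_k(\cdot|x_{-k})$, where $\KL(\tilde\pi_k(\cdot|x_{-k}),\pi(\cdot|x_{-k}))\le\varepsilon_k$ for all $x_{-k}$. Then
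$$H(\mu\tilde P^t)\le(1-\delta)^tH(\mu)+\frac2\delta\sum_k\varepsilon_k\qquad\text{for all }t\in\mathbb N.$$
\end{corollary}

\begin{remark}\label{rem:at}
Entropy contraction of the random scan, at rate $1/(nC)$ per update, is usually derived from approximate tensorization, $H\le C\sum_kH_k$. If this holds and the conditionals satisfy $\mathrm{LSI}(C_0)$, then (LS) and (T) hold with $\CLS=CC_0$ and $\CT=C_0$. So for every order of the blocks, the systematic scan attains the same guarantee up to a factor $O(L^2C_0^2\log^2n)$ in the number of updates.
\end{remark}

The order of $\delta$ is optimal jointly in all parameters, even for the asymptotic rate. This can be seen on Gaussian targets in the spirit of \cite{Osw}; we include a proof in Appendix~\ref{app:sharp}.

\begin{proposition}\label{prop:sharp}
There are universal constants $L_0$ and $C$ such that the following holds for even $n$, $L_0\le L\le\sqrt{n/2}$ and $0<m\le1/2$. There are a Gaussian target on $\R^n$ with scalar blocks, $\|\nabla^2V\|_{\mathrm{op}}\le L$, $\CLS=1/m$ and $\CT=1$, and a law $\mu$ with $0<H(\mu)<\infty$, such that
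$$H(\mu P^t)\ge\Big(1-\frac C{L^2\,\CLS\,\CT\log^2n}\Big)^tH(\mu)\qquad\text{for all }t\in\mathbb N.$$
\end{proposition}

\section{Hypercontractivity}
Theorem~\ref{thm:kl} holds for all sweeps, with a universal constant in front of the error term. This allows us to dualize it. We write $\|\cdot\|_r$ for the norm of $L^r(\pi)$, $r'=r/(r-1)$ for the conjugate exponent, and $P^*$ for the adjoint of $P$. The R\'enyi divergence of order $r>1$ is $R_r(\mu)=r'\log\|\d\mu/\d\pi\|_r$. It is nondecreasing in $r$.

\begin{theorem}\label{thm:hyp}
Assume (LS) and (T). For $r\in(1,\infty)$ define $p\in(1,r)$ by
$$\frac1p=\frac1r+\delta\min\Big\{\frac1r,\frac1{r'}\Big\}.$$
Then $\|P^*f\|_r\le\|f\|_p$ for all $f\in L^p(\pi)$. Consequently, for every $\mu$,
$$R_r(\mu P)\le\Big(1-\frac\delta{\max\{1,r-1\}}\Big)R_p(\mu).$$
\end{theorem}

\begin{proof}
Let $\mathbf P$ be the joint law of $x\sim\pi$ and $x'\sim P(x,\cdot)$. It has density $\pi(x)\prod_k\pi(x'_k|x'_{<k},x_{>k})$. Let $f,g$ be bounded above and below by positive constants, and put
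$$c=\int f(x)g(x')\,\d\mathbf P=\int(P^*f)\,g\,\d\pi,\qquad\mathbf Q=c^{-1}f(x)g(x')\,\mathbf P .$$
Let $\mu_k$ be the law of $(x'_{\le k},x_{>k})$ under $\mathbf Q$. These laws have bounded densities with respect to $\pi$, and they form a sweep. By the chain rule, convexity and Theorem~\ref{thm:kl},
\begin{align*}
\KL(\mathbf Q,\mathbf P)&=H(\mu_0)+\sum_k\E_{\mathbf Q}\,\KL\big(\mathbf Q(\d x'_k|x,x'_{<k}),\,\pi(\cdot|x'_{<k},x_{>k})\big)\\
&\ge H(\mu_0)+\sum_kH_k(\mu_k)\\
&\ge\frac{1+\delta}2H(\mu_0)+\frac12H(\mu_n).
\end{align*}
By data processing, $\KL(\mathbf Q,\mathbf P)$ is also at least $H(\mu_0)$ and at least $H(\mu_n)$. Let $m=\min\{1/r,1/r'\}$. Averaging these three bounds with the weights $2m$, $1/r-m$ and $1/r'-m$ gives
$$\KL(\mathbf Q,\mathbf P)\ge\frac1pH(\mu_0)+\frac1{r'}H(\mu_n).$$
The variational formula for the entropy now shows that
\begin{align*}
\log c&=\int\log f\,\d\mu_0+\int\log g\,\d\mu_n-\KL(\mathbf Q,\mathbf P)\\
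&\le\frac1p\Big(\int\log f^p\,\d\mu_0-H(\mu_0)\Big)+\frac1{r'}\Big(\int\log g^{r'}\d\mu_n-H(\mu_n)\Big)\\
&\le\log\|f\|_p+\log\|g\|_{r'} .
\end{align*}
By approximation this extends to all nonnegative $f\in L^p(\pi)$ and $g\in L^{r'}(\pi)$. The first claim follows by duality and $|P^*f|\le P^*|f|$. For $f=\d\mu/\d\pi$ it reads $R_r(\mu P)\le(r'/p')R_p(\mu)$, and $r'/p'=1-\delta mr'=1-\delta/\max\{1,r-1\}$.
\end{proof}

\begin{corollary}
Assume (LS) and (T). Let $\nabla V(x_*)=0$ and $\mu=\mathcal N(x_*,L^{-1}I)$, and put $B=V(x_*)-\inf V+\frac d2\log(eL\CLS)$. Then $R_r(\mu P^t)\le\varepsilon$ for every $r\ge2$ and every number of sweeps
$$t\ge260\,(r-1)\,L^2\,\CLS\,\CT\,(1+\lceil\log_2n\rceil)^2\,\log(B/\varepsilon).$$
\end{corollary}

\begin{proof}
Since $V(x)\le V(x_*)+\frac L2|x-x_*|^2$, the ratio $\d\mu/\d\pi$ is largest at $x_*$. By (F1), $\inf V\le\int V\d\pi$ is at most the differential entropy of $\mathcal N(0,\CLS I)$. Together these facts give $\log(\d\mu/\d\pi)\le B$ and thus $R_r(\mu)\le B$. Now iterate Theorem~\ref{thm:hyp}, using $R_p\le R_r$ and \eqref{eq:delta}.
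\end{proof}

\section{Relaxed Sweeps}
Long jumps can also be excluded by modifying the algorithm. Let $Q_k$ be the kernel that draws $y_k\sim\mathcal N(x_k,hI)$ and then redraws block $k$ from the density proportional to
$$t\mapsto\pi(t|x_{-k})\exp\Big(-\frac{|t-y_k|^2}{2h}\Big).$$
This is one step of the proximal sampler \cite{LST} within a block, and it leaves $\pi$ invariant. The density above is strongly log-concave with condition number at most $21/19$. For the relaxed scan $Q=Q_1\cdots Q_n$, entropy contraction is equivalent to the log-Sobolev inequality.

\begin{theorem}\label{thm:relax}
For every $\mu\in\P_2$ with $H(\mu)<\infty$ we have
\begin{equation}\label{eq:relax}
H(\mu)-H(\mu Q)\ge\tfrac1{33}\big(H(\mu)-H^h(\mu)\big).
\end{equation}
Let $\delta_Q$ be the largest number with $H(\mu Q)\le(1-\delta_Q)H(\mu)$ for all such $\mu$, and let $\CLS\in(0,\infty]$ be the optimal log-Sobolev constant of $\pi$. Then
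$$\frac h{35\,\CLS}\le\delta_Q\le\frac{5h}{\CLS}.$$
\end{theorem}

The proof is given in Appendix~\ref{app:relax}. Since $L$ may be any upper bound on the Hessian, the theorem also holds for all smaller step sizes. Thus $O(L\CLS\log n)$ relaxed sweeps halve the entropy. This includes the targets of Proposition~\ref{prop:cycle}, on which the exact scan has no uniform rate.

\section{Conclusions}
We compared a sweep of block updates with the heat flow by measuring its length in conditional Wasserstein distances. Under a log-Sobolev inequality and a transport inequality for the conditionals, this gives entropy contraction and hypercontractivity of the systematic scan at the optimal rate. The condition on the conditionals cannot be dropped for exact updates, but it is not needed for relaxed ones. It remains open whether, for exact updates, (T) can be weakened to a uniform Poincar\'e inequality for the conditionals.

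\appendix
\section{Integrability}
\begin{lemma}\label{lem:int}
The densities of $\pi$, of $\Pi$ and of all their marginals are bounded, and their logarithms grow at most quadratically in absolute value. The map
$$(x_{\le j},y_{>j})\mapsto\int\nabla V(x)\,\pi^y(\d x_{>j}|x_{\le j})$$
grows at most linearly.
\end{lemma}

\begin{proof}
Both $\pi$ and $\Pi$ have a density $f=e^{-W}$ with $\|\nabla^2W\|_{\mathrm{op}}\le K$ for some $K$. For $|v|\le1$ we have $W(z+v)+W(z-v)\le2W(z)+K$, and hence
$$f(z)\le\tfrac12e^{K/2}\big(f(z+v)+f(z-v)\big).$$
Average over the unit ball of the retained variables and integrate out the others. This bounds the marginal density by a constant. For the lower bound, use $W(z)\le C(1+|z|^2)$ and integrate over the unit ball of the other variables.

For the last claim let $e^{-W}$ be the density of $\pi^y(\cdot|x_{\le j})$, and let $v^2=\int|x-z|^2e^{-W(x)}\d x$ with $z=y_{>j}$. Integration by parts gives $\int\langle\nabla W(x),x-z\rangle e^{-W(x)}\d x\le d$. Strong convexity then yields $v^2/\tau\le d+|\nabla W(z)|\,v$. Since $\nabla W(z)=\nabla_{>j}V(x_{\le j},y_{>j})$ grows at most linearly, so does $v$. The claim follows because $\nabla V$ is Lipschitz.
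\end{proof}

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}
\begin{proof}
In this proof $\pi$ is the circle constant. Let $N=n/2$ and identify $\R^n$ with $\mathbb C^N$, ordering the coordinates as $\operatorname{Re}x_1,\operatorname{Im}x_1,\operatorname{Re}x_2,\dots$. Let $\omega=e^{2\pi i/N}$ and $r=\lceil N/L\rceil$. For $L_0\ge8$ we have $\sqrt N\le r\le2N/L\le N/4$. Define
$$E_{jk}=\frac1N\sum_{q=1}^r\omega^{q(j-k)},\qquad\beta=\frac{(1-m)N}r\ge\frac L4,\qquad A=mI+\beta E .$$
The matrix $E$ is an orthogonal projection. So $A$ is Hermitian with unit diagonal, smallest eigenvalue $m$ and norm at most $L$. Let $V(x)=\frac12\langle x,Ax\rangle+\mathrm{const}$. Then $\CLS=1/m$. Given the other variables, $\operatorname{Re}x_j$ and $\operatorname{Im}x_j$ are independent with variance one, so $\CT=1$.

Let $T$ be the lower triangular part of $A$ including the diagonal, so that $T+T^*=A+I$. One sweep maps the translate of the target by $x$ to its translate by $Mx$, where $M=I-T^{-1}A$ is the Gauss--Seidel matrix. The relative entropy of the translate by $x$ is $\frac12\langle x,Ax\rangle$. Substituting $Ax=T(x-Mx)$ shows that
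\begin{equation}\label{eq:energy}
\langle x,Ax\rangle-\langle Mx,AMx\rangle=|x-Mx|^2 .
\end{equation}

Let $Z=A^{-1/2}TA^{-1/2}$. Then $\|Z+Z^*\|=\|I+A^{-1}\|\le2/m$. The unit vector $v=N^{-1/2}(1,\dots,1)$ satisfies $Av=mv$. For $z^N=1$ and $z\ne1$ we have $\sum_{s=0}^{N-1}(N-s)z^s=N/(1-z)$. Therefore
$$m\|Z\|\ge|\operatorname{Im}\langle v,Tv\rangle|=\frac\beta{2N}\sum_{q=1}^r\cot\frac{\pi q}N\ge\frac\beta8\log r\ge\frac{L\log N}{64}.$$

As in \cite{Kah}, we pass to a Schur form of $Z$. Its strictly upper triangular part equals that of $Z+Z^*$. By repeated halving, this part is a sum of $\lceil\log_2N\rceil$ matrices, each consisting of submatrices of $Z+Z^*$ in disjoint rows and columns. So its norm is at most $2\lceil\log_2N\rceil/m$. If $L_0$ is large enough, the diagonal thus contains an eigenvalue $\zeta$ of $Z$ with $|\zeta|\ge L\log N/(128m)$.

Since $T^{-1}A$ is similar to $Z^{-1}$, the number $\lambda=1-1/\zeta$ is an eigenvalue of $M$. For a corresponding eigenvector $x$, identity \eqref{eq:energy} gives
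$$1-|\lambda|^2=\frac{|x|^2}{|\zeta|^2\langle x,Ax\rangle}\le\frac{128^2\,m}{L^2\log^2N}.$$
The translate $\mu$ of the target by $x$ satisfies $H(\mu P^t)=|\lambda|^{2t}H(\mu)$, which proves the claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:relax}}\label{app:relax}
\begin{proof}
Since $\Lambda\ge2L$, we have $Lh\le1/20$ and $\tau\le20h/19$. Let $\mu_k=\mu Q_1\cdots Q_k$, $D_k=H(\mu_{k-1})-H(\mu_k)$ and $D=\sum_kD_k$. We bound the length and the residual of this sequence by $D$.

Fix $k$ and suppose that $\mu_{k-1}\in\P_2$. For $\mu_{k-1}$-almost every $x_{-k}$, let $\rho$, $\rho'$ and $\nu$ be the conditionals of $\mu_{k-1}$, $\mu_k$ and $\pi$. Let $\rho^y$ and $\nu^y$ be the posteriors of $\rho$ and $\nu$ given an observation $y$ with noise $\gamma_h$. Then $\rho$ and $\rho'$ are the mixtures of $\rho^y$ and of $\nu^y$ over $y\sim\rho*\gamma_h$. By data processing,
\begin{equation}\label{eq:dp}
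\KL(\rho',\nu)\le\KL(\rho*\gamma_h,\nu*\gamma_h).
\end{equation}
Put $s^2=\E_{y\sim\rho*\gamma_h}W_2^2(\rho^y,\nu^y)$, so that $W_2(\rho,\rho')\le s$. Since $\nu^y$ is $\tau$-strongly log-concave, (F1), the chain rule and \eqref{eq:dp} give
$$s^2\le2\tau\big(\KL(\rho,\nu)-\KL(\rho*\gamma_h,\nu*\gamma_h)\big)\le2\tau\big(\KL(\rho,\nu)-\KL(\rho',\nu)\big).$$
Integrating over $x_{-k}$ shows that $\mu_k\in\P_2$ and $w_k^2\le\E s^2\le2\tau D_k$. By induction, $\mu_0,\dots,\mu_n$ is a sweep.

Differentiating the Gaussian kernel shows that $\nabla\log\frac{\rho*\gamma_h}{\nu*\gamma_h}(y)$ is the difference of the means of $\rho^y$ and $\nu^y$, divided by $h$. Hence $\FI(\rho*\gamma_h,\nu*\gamma_h)\le s^2/h^2$. In the same way,
$$-\nabla^2\log(\nu*\gamma_h)(y)=\frac Ih-\frac{\mathrm{Cov}(\nu^y)}{h^2}\succeq-\frac{L\tau}hI\succeq-\Lambda I .$$
Let $\hat\rho\in\P_2$ and $t=W_2(\rho',\hat\rho)$, so that $W_2(\rho*\gamma_h,\hat\rho*\gamma_h)\le s+t$. By \eqref{eq:dp}, data processing and (F3),
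\begin{align*}
\KL(\rho',\nu)-\KL(\hat\rho,\nu)&\le\KL(\rho*\gamma_h,\nu*\gamma_h)-\KL(\hat\rho*\gamma_h,\nu*\gamma_h)\\
&\le10\Lambda s(s+t)+\tfrac\Lambda2(s+t)^2\le71\Lambda s^2+\Lambda t^2 .
\end{align*}
Integrating over $x_{-k}$ and using \eqref{eq:chain} and \eqref{eq:cw}, we get $\eta_k\le71\cdot2\tau\Lambda D_k$. Since $2\tau\Lambda\le4/19$, Theorem~\ref{thm:heat} yields
$$H(\mu)-H^h(\mu)\le D+(142+6)\tfrac4{19}D\le33D,$$
which is \eqref{eq:relax}. If $\CLS<\infty$, then $h\le\CLS/20$, and (F2) gives
$$\delta_Q\ge\frac h{33(\CLS+h)}\ge\frac h{35\,\CLS}.$$

For the upper bound let $\mu=f^2\pi$ with $f\in C_c^\infty$. By \eqref{eq:glue} we have $W_2^2(\mu,\mu Q)\le w^2\le2\tau D$. Applying (F3) to $\pi$ gives $D\le\sqrt{2\tau D\,\FI(\mu,\pi)}+L\tau D$. Since $L\tau\le1/19$,
$$\delta_QH(\mu)\le D\le\frac{2\tau}{(1-L\tau)^2}\,\FI(\mu,\pi)\le\frac{5h}2\,\FI(\mu,\pi).$$
So if $\delta_Q>0$, then $\pi$ satisfies $\mathrm{LSI}(5h/\delta_Q)$. This proves $\delta_Q\le5h/\CLS$.
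\end{proof}

\end{document}
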